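\documentclass[10pt,a4paper]{article}
\usepackage[margin=23mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[hidelinks]{hyperref}
\usepackage[nameinlink,capitalise,noabbrev]{cleveref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb F_2}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\I}{\mathcal I}
\newcommand{\K}{\mathcal K}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\capa}{cap}
\title{Fixed-Degree MacKay--Neal Codes for DNA Channels\\under Polynomial-Time Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider the quaternary insertion--deletion--substitution channel with a fixed number $t$ of reads of one strand of length $n$. For any fixed $\ell\ge4$, we show that shortened and punctured spatially coupled $(\ell,3,3)$ MacKay--Neal (MN) codes, with a known offset, achieve every rate below the symmetric information rate (SIR) in polynomial time. Decoding takes $O(n^{t+1})$ arithmetic operations, and the ensemble-average block error is $\exp(-\Omega(n^\alpha))$ for an explicit $\alpha>0$. The strand contains no guard bands, and the receiver is given no alignment. With a constant-size inner labeling, the same result holds at every rate below capacity. The earlier MN theorem for this channel required block-MAP decoding and covered only the rates $6/\ell$ below the SIR, with error $O(1/n)$. Our proof reduces the unaligned reads to memoryless symmetric channels and then applies Kasai's density-evolution theorem. We also complete the block-MAP analysis of the original uncoupled ensemble. Below the SIR, its error is exponentially small outside a set of graphs of probability $O(1/n)$. When its rate equals the SIR, a case previously left open, the average error tends to $1/2$.
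\end{abstract}

\section{Introduction}
A DNA read does not show which of its letters came from which stored nucleotide. In the insertion--deletion--substitution (IDS) model of~\cite{Maarouf2023}, every nucleotide independently produces a word of random length, and the receiver sees only the concatenation. The symmetric information rate (SIR) of $t$ such reads is their limiting mutual information per nucleotide with an independent and identically distributed (iid) uniform input. The capacity $C_t$ allows arbitrary inputs.

Sparse-graph codes perform well on such channels in numerical studies. Watermark codes pass soft alignment information to a low-density parity-check (LDPC) decoder~\cite{DaveyMacKay}. Spatially coupled codes were observed to approach the SIR of a finite-state synchronization model~\cite{GotoKasai}, and inner trellis codes can exceed the SIR~\cite{Shibata2020}. Decoded bits have been used as pilots along one sequence~\cite{Shibata2022} and across many short strands~\cite{Walter2026}.

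Efficient constructions with proved optimal rates use other structures. Polar codes with guard bands achieve information rates of binary deletion and IDS channels~\cite{Tal2022,PfisterTal}. Concatenated codes with separating buffers achieve the capacity of repeat channels~\cite{Pernice} and of multi-trace deletion channels~\cite{ConRibeiro}. Some of these decoders are faster than ours. Our question is whether a sparse graph with small fixed degrees can supply both error correction and synchronization.

For MacKay--Neal (MN) codes, Kasai~\cite[Thm.~1]{KasaiDNA} gave an affirmative answer under block maximum a posteriori (MAP) decoding. His $(\ell,3,3)$ ensemble has average block error $O(1/n)$ whenever its rate $6/\ell$ is below the SIR $J_t$. That theorem provides no efficient decoder and does not treat $6/\ell=J_t$. Its rates form a discrete family, and none of them exceeds $1.5$ bits per nucleotide.

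We obtain polynomial-time decoding at every rate below the SIR, for any one fixed $\ell\ge4$, with an error that decays faster than every power of $n$. This requires spatial coupling and an interleaver. A second theorem keeps the original ensemble and determines its limiting MAP error below, at, and above the SIR.

\subsection{Main theorems: efficient decoding and the MAP threshold}
An $(\ell,3,3)$ MN graph has $u$-variables of degree $\ell$, which are never stored, and $v$-variables of degree three. Every check has three edges of each type. We put $R=3/\ell$ and call the values of all variables the extended word. Stored bits become nucleotides through a labeling, which is an injective map $\psi:\F^k\to\A^s$ into words over $\A=\{\mathrm A,\mathrm C,\mathrm G,\mathrm T\}$. Write $J_t(\psi)$ for the information rate under iid uniform labels. The direct labeling has $k=2$ and $s=1$, and its information rate is $J_t$.

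\begin{theorem}[Polynomial-time achievability at fixed degrees]\label{thm:main}
Fix an integer $\ell\ge4$, a labeling $\psi$, and rates $0<r<r_1\le k/s$. The parameters of \cref{def:ensemble} can be chosen from these data alone so that the following holds for all large multiples $n$ of $s$.

Each code stores $\lceil rn\rceil$ bits in $n$ nucleotides. Its graph consists of a bounded number of terminated coupled $(\ell,3,3)$ MN graphs, with at most $12\ell n$ edges in total. Sampling a code takes $O(n^3)$ expected operations, and encoding takes $O(n^2)$ operations.

For every fixed $t$ and IDS channel with $J_t(\psi)\ge r_1$, the decoder of \cref{def:decoder} uses $O(n^{t+1})$ arithmetic operations. There is $c>0$ such that, for every message and all large $n$, its ensemble-average error for the extended word is at most
\begin{equation}\label{eq:main}
 \exp(-cn^\alpha),\qquad \alpha=\frac1{4\log_2(5\ell)}.
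\end{equation}
Except with probability $\exp(-cn^\alpha/2)$, a sampled code has message-average error at most $\exp(-cn^\alpha/2)$.

In particular, every rate below $J_t$ is achieved with the direct labeling. Every rate below $C_t$ is achieved with some labeling that does not depend on $n$.
\end{theorem}

For example, when all three error probabilities equal $0.01$, we have $J_t>1.72$~\cite[App.~B]{KasaiDNA}. \Cref{thm:main} then gives rate $1.72$ with $\ell=4$ and the direct labeling. The degrees and the edge bound do not depend on the gap $r_1-r$. The remaining constants do, and they can be large. The decoder knows the channel parameters. Passing from the SIR to capacity by an inner table is a standard device~\cite{Gallager,Bennatan}; the new content is that the rate $J_t(\psi)$ is reached for every given table.

\begin{theorem}[The uncoupled ensemble under block-MAP decoding]\label{thm:map}
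Fix $\ell\ge4$, $t$, and an IDS channel. Consider the ensemble of~\cite{KasaiDNA}, recalled in \cref{def:uncoupled}, and put $r_\star=6/\ell$. Errors refer to the extended word and are averaged over codewords.
\begin{enumerate}
\item[(a)] There is a channel-independent graph event of probability $1-O(1/n)$, conditional on which the ensemble-average error is $\exp(-\Omega(n))$ whenever $r_\star<J_t$.
\item[(b)] If $r_\star=J_t$, the ensemble-average error tends to $1/2$.
\item[(c)] If $r_\star>J_t$, the offset-average error tends to one, uniformly over graphs.
\item[(d)] For every labeling $\psi$ and every $0<r<J_t(\psi)$, shortening and puncturing one uncoupled graph gives codes with a known offset, rate at least $r$, and error $\exp(-\Omega(n))$.
\end{enumerate}
\end{theorem}

\subsection{Extension from memoryless decoding to unaligned reads}
Our starting point is the density-evolution theorem for coupled MN codes on binary-input memoryless symmetric (BMS) channels~\cite[Thm.~1.1]{KasaiSC}. That preprint proves it analytically for $\ell\ge33$ and with computer-checked interval certificates for $4\le\ell\le32$. \Cref{thm:main} inherits this dependence, although the analytic case $\ell=33$ already covers all rates. The BMS theorem gives vanishing bit error at rate $3/\ell$. It has been transferred to two-state Markov noise by a contraction estimate for the posterior~\cite{KasaiMarkov}. We use no such estimate, since the alignment of a read can be uncertain over a range that grows with $n$.

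We instead use multistage decoding with decision feedback, which is classical for finite-state channels~\cite{PSS,LiCollins}. Staggering the stages to equalize their rates follows the idea of diagonal layering~\cite{Foschini}. For IDS channels, multistage achievability with random codes is shown in~\cite[Prop.~7]{Walter2026} for separate strands whose ends are known. The additional step here is \cref{lem:detector}. It shows that, on one long strand, the detector produces almost the same soft values as it would if the block boundaries were revealed.

\subsection{Proof outline}
We divide the strand into about $\sqrt n$ blocks and spread the bits of each block over consecutive decoding stages. In \cref{sec:detector}, we bound the information in the boundaries of one block by a quantity much smaller than its length. The chain rule then shows that the soft values at every stage have nearly the statistics of a BMS channel, with capacity close to the information rate per stored bit.

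The soft values are not independent. \Cref{sec:code} therefore proves a block-error bound for an arbitrary vector of soft values with suitable empirical moments, placed on the graph by a random permutation. \Cref{sec:proof} selects the parameters and proves \cref{thm:main}. \Cref{sec:map} proves \cref{thm:map}, using fluctuation estimates from the appendices.

\section{Channel, code, and decoder}\label{sec:model}
Logarithms are to base two, and $h_2$ is the binary entropy function.

\begin{definition}[IDS channel~\cite{Maarouf2023,KasaiDNA}]\label{def:channel}
Let $p_I,p_D,p_T\ge0$ sum to one, with $p_I<1$, and let $p_S\in[0,1]$. Each input nucleotide independently emits a word by the following step. With probability $p_I$, it appends a uniform letter and repeats the step. With probability $p_D$, it stops. With probability $p_T$, it appends a copy of itself and stops; the copy is changed to a uniformly chosen different letter with probability $p_S$. A read is the concatenation of these words. The receiver observes a tuple $Y$ of $t$ conditionally independent reads.
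\end{definition}

The emitted lengths are iid, with geometric tails and mean $\lambda=(1-p_D)/(1-p_I)$. We call the reads \emph{short} if each has at most $(\lambda+1)n$ letters. This fails with probability $\exp(-\Omega(n))$. The capacity $C_t$ is the supremum of the rates attainable with vanishing maximal error; expurgation gives the same value for average error.

Let $n=s\nu$. For $X$ uniform on $\F^{k\nu}$, apply $\psi$ to each of its $\nu$ labels and send the resulting strand. Define
\begin{equation}\label{eq:rates}
 S_\nu=-\log P(X\mid Y),\qquad F_\nu=\E S_\nu,\qquad
 \bar F=\lim_{\nu\to\infty}F_\nu/\nu,\qquad J_t(\psi)=(k-\bar F)/s.
\end{equation}
\Cref{lem:cuts} shows that the limit exists. Posteriors always refer to this uniform prior.

\begin{definition}[Coupled graph and cyclic variables]\label{def:graph}
Let $L,w\ge1$, and let $M$ be a multiple of $\ell w$. As in~\cite[Sec.~3.1]{KasaiSC}, every section $i\in\mathbb Z$ has $RM$ $u$-variables, $M$ $v$-variables, and $M$ checks. For each type, split the $3M$ variable sockets of each section uniformly into $w$ equal groups, and do the same for the check sockets. Match group $j$ of variable section $i$ uniformly to group $j$ of check section $i+j$, for $0\le j<w$. Variables outside sections $1,\ldots,L$ are \emph{exterior} and equal zero. Their edges are not counted. Thus $N=LM$ $v$-variables and $RN$ $u$-variables are subject to at most $(L+w-1)M$ checks.

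Put $D=\lfloor\alpha\log M\rfloor$. Explore $D$ rounds from a nonexterior variable, each round passing from variables to checks to variables, without backtracking or continuing past exterior variables. The variable is \emph{cyclic} if some node is reached twice. The \emph{restricted code} consists of the solutions of the checks that vanish on all cyclic variables.
\end{definition}

\begin{definition}[Staggered MN ensemble]\label{def:ensemble}
Fix $r_0\in(0,1)$ and positive integers $w,L,\Delta,E$. Put $q=\lfloor\sqrt\nu\rfloor$ and $m=kq$. Divide the first $q^2$ labels into $q$ consecutive blocks of $m$ bits, and set
\begin{equation}\label{eq:sizes}
 \bar N=\frac{qm}{E+\Delta},\qquad M=\ell w\Bigl\lceil\frac{\bar N}{wL}\Bigr\rceil,\qquad
 N=LM=\ell\bar N+O(1),\qquad N_1=\lfloor(3-r_0)\bar N\rfloor.
\end{equation}
Make the following independent choices.
\begin{enumerate}
\item \emph{Schedule.} Each block $b$ receives a uniform $\theta_b\in[-\Delta,E]$, and each bit $i$ in it receives a uniform $\xi_i\in[0,1]$. Put $\tau_i=\theta_b+\Delta\xi_i$ and $\I_e=\{i:e-1<\tau_i\le e\}$ for $1\le e\le E$.
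\item \emph{Graphs.} Each stage $e$ receives a graph from \cref{def:graph} and a uniform ordering of its $N$ $v$-variables. The first $N_1$ variables are shortened: they equal zero and are not stored. The next $|\I_e|$ are stored at the positions $\I_e$, in increasing order. The rest are punctured.
\item \emph{Offset.} The vector $C$ is uniform on $\F^{k\nu}$ and known to the decoder.
\end{enumerate}
A draw is \emph{admissible} if every stage has $|\I_e|\le N-N_1$ and at most $M^{3/4}$ cyclic variables. The ensemble is conditioned on admissibility. Messages index a $\lceil rn\rceil$-dimensional subspace of the direct sum of the shortened restricted codes, chosen by Gaussian elimination. Let $V$ hold the stored variables, with zeros outside $\bigcup_e\I_e$. The strand is the labeling of $X=V+C$.
\end{definition}

The positions outside all stages have expected fraction $\Delta/(E+\Delta)+o(1)$, which can be made arbitrarily small. A block with $0<\theta_b<E-\Delta$ has no such position.

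A \emph{soft value} for a bit is a number in $[-1,1]$ that estimates the probability of zero minus the probability of one. In the sum-product algorithm, a check multiplies its incoming soft values. A variable combines its input and incoming values $z_j$ into
\begin{equation}\label{eq:variable}
 \frac{\prod_j(1+z_j)-\prod_j(1-z_j)}{\prod_j(1+z_j)+\prod_j(1-z_j)},\qquad 0/0:=0.
\end{equation}
In the min-sum algorithm, a check sends the product of the signs times the least magnitude, and a variable sends the sum. Every outgoing message omits the message received on the same edge.

\begin{definition}[Multistage decoder]\label{def:decoder}
Declare failure unless the reads are short. Let $Q_b$ be the posterior of block $b$ given $Y$, and let $\K_{b,e}$ be the set of its bits with $\tau_j\le e-1$. For $e=1,\ldots,E$, these bits are already known from the offset or from earlier stages.

\emph{Detection.} For $i\in\I_e$ in block $b$, compute $2Q_b(X_i=0\mid X_{\K_{b,e}})-1$. Use zero instead if $\theta_b\ge e-1$ or the conditioning event is impossible. Multiply by $(-1)^{C_i}$ to obtain the input of the variable stored at $i$. Shortened variables have input one. Punctured variables and $u$-variables have input zero.

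\emph{Graph decoding.} Start with the inputs as variable messages and run $T$ sum-product iterations, where $T$ is a constant. Replace every variable message by its sign in $\{-1,0,1\}$, discard the inputs, and run $D-T-1$ min-sum iterations. Exterior variables send $1$ in the first phase and $+\infty$ in the second. After one more check update, decide each variable from the sign of its total incoming message. Finally, set the cyclic variables to zero.
\end{definition}

\section{Memoryless statistics from unaligned reads}\label{sec:detector}
We compare the detector with an ideal one that is told which output letters belong to each block. The ideal detector sees independent blocks and is easy to analyze. The comparison works because the boundaries carry little information.

\subsection{The information in the boundaries}
Charging revealed boundaries by their entropy is standard~\cite{Fertonani}\cite[Lemma~1]{KasaiDNA}. We need a pointwise version. Divide the $\nu$ labels into $j$ consecutive, possibly empty segments. Let $\Gamma$ list the output length of every segment in every read, and let $S^{(i)}$ be the quantity $S$ of \cref{eq:rates} for segment $i$ and its own outputs. With $|Y|$ the total read length, put $\omega_j=2jt\log(2+|Y|/(jt))$.

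\begin{lemma}[Cost of the boundaries]\label{lem:cuts}
For $Z=Y$ or $Z=(X,Y)$ and every $u\ge0$,
\begin{gather}
 S_\nu-\sum_{i\le j}S^{(i)}=\log P(\Gamma\mid X,Y)-\log P(\Gamma\mid Y),\label{eq:split}\\
 \Prob\{-\log P(\Gamma\mid Z)>\omega_j+u\}\le2^{-u}.\label{eq:cut-tail}
\end{gather}
The difference in \cref{eq:split} has $L^4$ norm $O(j\log(2\nu))$. The limit $\bar F$ exists, and
\begin{equation}\label{eq:bracket}
 \nu\bar F-2t\log(2+\lambda s\nu)\le F_\nu\le\nu\bar F.
\end{equation}
\end{lemma}
\begin{proof}
The pair $(Y,\Gamma)$ is equivalent to the outputs of the independent segments. Hence $\sum_iS^{(i)}=-\log P(X\mid Y,\Gamma)$, and Bayes' rule gives \cref{eq:split}.

Let $\pi(\Gamma)$ be the product of $1/((g+1)(g+2))$ over the $jt$ entries $g$ of $\Gamma$. This is a probability mass function, and $-\log\pi(\Gamma)\le\omega_j$ by concavity. Since $\E[\pi(\Gamma)/P(\Gamma\mid Z)]\le1$, Markov's inequality gives \cref{eq:cut-tail}. The norm bound follows because $\|\log(2+|Y|)\|_4=O(\log(2\nu))$.

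The mean of \cref{eq:split} is $I(X;\Gamma\mid Y)$, which lies between zero and $H(\Gamma)\le\E\omega_j$. Thus $F_\nu$ is superadditive, and Fekete's lemma gives $\bar F=\sup_\nu F_\nu/\nu$. For $j$ segments of $\nu$ labels each, Jensen's inequality gives $F_{j\nu}\le jF_\nu+2jt\log(2+\lambda s\nu)$. Divide by $j$ and let $j\to\infty$.
\end{proof}

\subsection{Every stage samples the chain rule}
The random starting times make each stage see all positions in the random ordering of a block. The next bound is a form of the area identity for erasure side information~\cite{Ashikhmin}.

\begin{lemma}[Averaging over the schedule]\label{lem:schedule}
Fix a block $b$ and a stage $e$, and put $\rho=(e-1-\theta_b)/\Delta$. Every bit $i$ of the block has $\Prob(i\in\I_e)=1/(E+\Delta)$ and $\Prob(\rho\le0\mid i\in\I_e)\le1/\Delta$. For nonnegative functions $\Phi_i$ of subsets of the block,
\begin{equation}\label{eq:schedule}
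 \sum_i\E\bigl[\mathbf1\{\rho>0\}\Phi_i(\K_{b,e})\bigm|i\in\I_e\bigr]
 \le\E\sum_i\Phi_i(\{j:\xi_j<\xi_i\}).
\end{equation}
\end{lemma}
\begin{proof}
The variable $\rho$ is uniform on an interval of length $(E+\Delta)/\Delta$ containing $[-1/\Delta,1]$. We have $\K_{b,e}=\{j:\xi_j\le\rho\}$, and $i\in\I_e$ exactly when $\xi_i-1/\Delta\le\rho<\xi_i$. This event has probability $1/(E+\Delta)$. Conditional on it, $\rho$ has density at most one on $[-1/\Delta,1]$, and the $\xi_j$ with $j\ne i$ remain iid uniform and independent of $\rho$. The $i$th term on the left of \cref{eq:schedule} is therefore at most $\int_0^1\E\Phi_i(\{j\ne i:\xi_j\le x\})\,dx$. This is the $i$th term on the right.
\end{proof}

\subsection{Removing the boundary information}
Call a law $\mu$ on $[-1,1]$ \emph{symmetric} if $(1-z)\mu(dz)$ is an even measure. Put $\capa(\mu)=1-\int h_2((1-z)/2)\,\mu(dz)$. For any bit $B$ and observation $Z$, the signed soft value $(-1)^B(2P(B=0\mid Z)-1)$ has a symmetric law with $\capa=1-H(B\mid Z)$. Conversely, each symmetric law describes a BMS channel of that capacity.

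For $i\in\I_e$, let $z_i$ be $(-1)^{X_i}$ times the value computed in \cref{def:decoder} before applying the offset, assuming correct earlier stages. It depends only on $X$, $Y$, and the schedule.

\begin{lemma}[Detector statistics]\label{lem:detector}
Let $X$ be uniform and independent of the unconditioned schedule. There are symmetric laws $\mu_1,\ldots,\mu_E$, depending on $n$, with
\begin{equation}\label{eq:stage-capacity}
 \capa(\mu_e)\ge sJ_t(\psi)/k-1/\Delta.
\end{equation}
For fixed $j_0$ and $\epsilon>0$, except with probability $\exp(-\Omega(n^{1/4}))$, the reads are short and
\begin{equation}\label{eq:moments}
 \Bigl|\sum_{i\in\I_e}z_i^j-\bar N\int z^j\,\mu_e(dz)\Bigr|\le\epsilon\bar N
 \qquad(1\le e\le E,\ 1\le j\le j_0).
\end{equation}
\end{lemma}
\begin{proof}
Let $P_b$ be the posterior of block $b$ given its own outputs. Define $z_i^*$ as $z_i$, with $P_b$ in place of $Q_b$. Let $\mu_e$ be the law of $z_i^*$ given $i\in\I_e$, averaged over the $m$ bits of a block. It is a mixture of symmetric laws.

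Apply \cref{lem:schedule} with $\Phi_i(\K)$ equal to the entropy of $X_i$ given $X_\K$ and the block outputs. The right side of \cref{eq:schedule} is $F_q$ by the chain rule. The event $\rho\le0$ contributes at most $1/\Delta$ per bit. Hence $1-\capa(\mu_e)\le F_q/m+1/\Delta\le\bar F/k+1/\Delta$, which is \cref{eq:stage-capacity}.

The blocks, together with their outputs and schedules, are iid. Each contributes at most $m$ in absolute value to $\sum_{i\in\I_e}(z_i^*)^j$, whose mean is $\bar N\int z^j\mu_e(dz)$. Hoeffding's inequality gives \cref{eq:moments} for $z^*$, with $\epsilon/2$, except with probability $\exp(-\Omega(q))$.

It remains to compare $z$ and $z^*$. Let $\Gamma_b$ be the length vector for three segments: the labels before block $b$, the block, and the labels after it. The posterior $Q_b$ is a mixture over the values of $\Gamma_b$, and the true value contributes $P_b$. Thus
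\begin{equation}\label{eq:domination}
 Q_b\ge P(\Gamma_b\mid Y)\,P_b,\qquad \KL(P_b\|Q_b)\le-\log P(\Gamma_b\mid Y).
\end{equation}
For short reads, $\omega_3=O(\log n)$. By \cref{eq:cut-tail}, the reads are short and all $q$ divergences are at most $2\sqrt q$, except with probability $q2^{-\sqrt q}+\exp(-\Omega(n))$.

Condition on reads and block boundaries with these properties. The measures $P_b$ and $Q_b$ are now fixed, and the input blocks are independent with laws $P_b$. Consequently the sums
\[
 d_b=\sum_{i\in\I_e,\ i\text{ in block }b}|z_i-z_i^*|\in[0,2m]
\]
are conditionally independent, even though each $Q_b$ uses the entire reads.

To bound their means, let $\kappa_i(\K)$ be the divergence between $P_b(X_i\in\cdot\mid X_\K)$ and $Q_b(X_i\in\cdot\mid X_\K)$, averaged under $P_b$. By the inequalities of Pinsker and Jensen, the mean of $|z_i-z_i^*|$ with known set $\K$ is at most $\sqrt{2\kappa_i(\K)}$. Along any ordering of the block, the $\kappa_i$ sum to $\KL(P_b\|Q_b)$. Both soft values vanish when $\rho\le0$. Therefore \cref{eq:schedule} and the Cauchy--Schwarz inequality bound the conditional mean of $d_b$ by
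\[
 \sqrt{2m\KL(P_b\|Q_b)}\le2m^{1/2}q^{1/4}=o(m).
\]
A second use of Hoeffding's inequality gives $\sum_bd_b\le\epsilon\bar N/(2j_0)$, except with probability $\exp(-\Omega(q))$. Since $|z^j-(z^*)^j|\le j|z-z^*|$ and $q$ has order $\sqrt n$, a union bound completes the proof.
\end{proof}

\section{A block-error bound for coupled MN codes}\label{sec:code}
We now show that the moment condition \cref{eq:moments} is all that the graph decoder needs.

\subsection{An established density-evolution theorem}
The \emph{ideal tree} is obtained by exploring the graph of \cref{def:graph} as if all nodes were distinct and every edge chose its displacement $j\in\{0,\ldots,w-1\}$ independently and uniformly. Give its nonexterior $v$-variables iid inputs with law $\mu$. Density evolution describes the sum-product messages on this tree.

\begin{lemma}[Input from the BMS analysis~{\cite[Thm.~1.1 and Sec.~3.2]{KasaiSC}}]\label{lem:de}
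Fix $\ell\ge4$ and $0<\delta\le1-R$. There is a width $w$ with the following property. For every $L$ and every symmetric $\mu$ with $\capa(\mu)\ge R+\delta$, the error probability of each variable message on the ideal tree decreases to zero with the number of iterations. Here a negative message is an error and a zero message is half an error.
\end{lemma}

An empirical law need not be symmetric, so we extend this statement to nearby laws. Say that $\mu$ is \emph{$(\delta,j_0)$-good} if its first $j_0$ moments are within $1/j_0$ of those of some symmetric law of capacity at least $R+\delta$.

\begin{lemma}[Stability under perturbation]\label{lem:stable}
For $\delta,w$ as in \cref{lem:de} and every $L$, there are $T$ and $j_0$ with the following property. If $\mu$ is $(\delta,j_0)$-good, every variable message on the ideal tree after $T$ iterations is nonpositive with probability less than $10^{-4}$.
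\end{lemma}
\begin{proof}
The set $\mathcal M$ of symmetric laws of capacity at least $R+\delta$ is weakly compact. No such law has an atom at $-1$. Both update rules are continuous on $(-1,1]$ and preserve this interval. Hence, for fixed $T$, each message law depends weakly continuously on $\mu$ at every point of $\mathcal M$, including under nonsymmetric perturbations.

On $\mathcal M$, the error probability of a message $\zeta$ is $\E(1-|\zeta|)/2$, which is continuous. There are finitely many sections and types. Dini's theorem therefore gives one $T$ for which all these probabilities are below $10^{-4}/2$. Let $p(\mu)$ be the largest probability of a nonpositive message after $T$ iterations. Then $p<10^{-4}$ on $\mathcal M$, and $p$ is upper semicontinuous at points of $\mathcal M$.

If no $j_0$ worked, there would be $(\delta,j)$-good laws $\mu^{(j)}$ with $p(\mu^{(j)})\ge10^{-4}$ for all $j$. Moments determine laws on $[-1,1]$, so a subsequence would converge weakly to a point of $\mathcal M$. This contradicts upper semicontinuity.
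\end{proof}

\subsection{From message error to block error}
Variable degrees of at least three make a small error probability decay doubly exponentially, as in the LDPC analysis of~\cite{Lentmaier}. Fixing the cyclic variables lets us use this decay to logarithmic depth.

\begin{proposition}[Block error for arbitrary soft values]\label{prop:block}
Fix $\delta,w,L,T,j_0$ as in \cref{lem:stable}. The expected number of cyclic variables is $O(\sqrt M)$. Let $z\in[-1,1]^N$ have a $(\delta,j_0)$-good empirical law, and assign its entries to the $v$-variables by a uniform permutation independent of the graph. Except with probability $\exp(-\Omega(M^\alpha))$, uniformly in $z$, the graph decoder recovers every word of the restricted code from the inputs $(-1)^{v_i}z_i$.
\end{proposition}
\begin{proof}
Multiplying all messages at a variable by the sign of its codeword value commutes with every update. It therefore suffices to show that, for the zero word, every noncyclic variable has a positive final sum.

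First consider the ideal tree with iid inputs from the empirical law of $z$. Let $b_j$ be the largest value of $\E\,100^{-\zeta}$ over variable messages $\zeta$ after $j$ min-sum iterations. \Cref{lem:stable} gives $b_0\le100\cdot10^{-4}+1/100=1/50$. A min-sum check output is at least the minimum of its five inputs, so its corresponding expectation is at most $5b_j$. A variable adds at least two independent check outputs. By induction,
\[
 b_{j+1}\le(5b_j)^2,\qquad 25b_j\le2^{-2^j}.
\]
Markov's inequality bounds the probability of a nonpositive final sum by $2^{-2^{D-T-1}}=\exp(-\Omega(M^\alpha))$.

Now explore the actual graph one edge at a time. The exploration uses at most $2(5\ell)^D\le2M^{1/4}$ edges. After $j$ edges, the next edge has any specified displacement with probability at most $(3M/w)/(3M-j)$. Given the displacement, its other end is uniform among the unmatched sockets of that type and section. Thus each step returns to a visited node with probability $O(M^{-3/4})$. A variable is cyclic with probability $O(M^{-1/2})$, which proves the first claim.

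For large $M$, the same bound shows that any given tree with given section labels occurs with at most twice its ideal probability. Its inputs are $O(M^{1/4})$ entries of $z$ sampled without replacement. Each tuple of indices has at most twice its probability under independent sampling. The final sum of a noncyclic variable depends only on this tree and its inputs. Hence the probability that a given variable is noncyclic and has a nonpositive sum is at most four times the ideal bound. Sum over the at most $2N$ variables.
\end{proof}

\section{Proof of the main theorem}\label{sec:proof}
Shortening and puncturing add perfect and erased inputs to each stage. Their proportions in \cref{eq:sizes} bring the capacity of the mixture just above $R$, whatever the target rate.

\begin{proof}[Proof of \cref{thm:main}]
\emph{Parameters.} Choose $r_0$ with $sr/k<r_0<sr_1/k$. Put $\gamma=sr_1/k-r_0$, $\Delta=\lceil2/\gamma\rceil$, and $\delta=\gamma/(2\ell)$. Take $w$ from \cref{lem:de}. Next choose $L$ and $E$ so large that
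\begin{equation}\label{eq:parameters}
 \frac E{E+\Delta}\Bigl(r_0-\frac{\ell w}L\Bigr)>\frac{sr}k.
\end{equation}
Finally, take $T$ and $j_0$ from \cref{lem:stable}. None of these choices involves the channel.

\emph{Rate.} We have $\E|\I_e|=\bar N$ and $N-N_1\ge(1+r_0)\bar N$. Hoeffding's inequality for the blocks, and Markov's inequality for the cyclic variables, show that a draw is admissible with probability $1-o(1)$. Counting variables and constraints in an admissible draw bounds the dimension at each stage from below by
\[
 \Bigl(R-\frac{w-1}L\Bigr)N-N_1-M^{3/4}\ge\Bigl(r_0-\frac{\ell w}L-o(1)\Bigr)\bar N.
\]
Since $qm=(1-o(1))kn/s$, \cref{eq:parameters} makes the total dimension at least $\lceil rn\rceil$ for large $n$. The number of edges is $6EN\le6\ell k\nu\le12\ell n$, because injectivity of $\psi$ gives $k\le2s$.

\emph{Error.} Fix a message. The offset makes $X$ uniform whatever the schedule, graphs, and orderings are. We may therefore draw $X$ first, independently of these unconditioned choices, and define $C=X+V$ on admissible draws. Conditioning on admissibility at the end costs a factor of at most two.

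If decoding fails on short reads, there is a first wrong stage, and that stage received correct earlier bits. After multiplication by the codeword signs, its input vector consists of $N_1$ ones, the values $z_i$ for $i\in\I_e$, and zeros. This vector is independent of the graph and ordering of stage $e$. Apply \cref{lem:detector} with $\epsilon=1/(2j_0)$. For large $n$, outside its exceptional event, the first $j_0$ empirical moments are within $1/j_0$ of those of
\[
 \frac{3-r_0}{\ell}\,[1]+\frac1\ell\,\mu_e+\frac{\ell-4+r_0}{\ell}\,[0],
\]
where $[x]$ is the point mass at $x$. This law is symmetric. By \cref{eq:stage-capacity}, its capacity is at least
\[
 \frac{3-r_0+sr_1/k-1/\Delta}{\ell}\ge R+\delta.
\]
\Cref{prop:block} thus applies. The section size $M$ has order $n$, the number of stages is fixed, and $\alpha<1/4$. A union bound gives \cref{eq:main}. Averaging over messages and applying Markov's inequality gives the statement about a sampled code. Such a code is injective on messages, since a nontrivial kernel would force average error at least $1/2$.

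\emph{Complexity.} Rejection sampling and Gaussian elimination take $O(n^3)$ expected operations, counting a uniform sample as one operation. Encoding is a matrix--vector product. With a basis in reduced echelon form, the message can be read from the extended word.

Detection uses the forward--backward algorithm~\cite{BCJR}. A state records one position in each read, so short reads give $O(n^t)$ states. For a given nucleotide, the transition matrix is a tensor product over the reads. Each factor is a geometric sum over insertions, computed in one pass, followed by a bidiagonal matrix. One label therefore costs $O(n^t)$ operations. Compute the forward and backward vectors for uniform labels once. At each stage, repeat the recursions inside each block from these stored vectors, retaining only labels that agree with the known bits. This yields all required posteriors in $O(n^{t+1})$ operations per stage. Message passing adds $O(n\log n)$ operations.

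\emph{Capacity.} Let $r<r'<C_t$. For arbitrarily large $s$, there are codes of length $s$ with $2^k$ words, where $k=\lceil r's\rceil$, and maximal error $o(1)$. Their words are distinct, so each defines a labeling. Fano's inequality gives $F_1=o(s)$, and \cref{eq:bracket} with $\nu=1$ gives $\bar F=o(s)$. Hence $J_t(\psi)>r$ for one sufficiently large fixed $s$. Apply the result just proved with $r_1=J_t(\psi)$.
\end{proof}

\section{The uncoupled ensemble under block-MAP decoding}\label{sec:map}
We return to the original ensemble. We show that, up to $O(\log n)$ bits, MAP decoding fails exactly when $S_n$ exceeds the redundancy of the code.

\begin{definition}[Uncoupled ensemble~{\cite[Def.~3]{KasaiDNA}}]\label{def:uncoupled}
Take $N$ checks, $N$ $v$-variables, and $K=RN\in\mathbb Z$ $u$-variables, with an independent uniform socket matching for each type. Write the checks as $Au+Bv=0$. The extended code also imposes $v_1=0$, and $\C^0$ is its projection to $v$. The extended word is uniform. With $N=2n$, the strand is the direct labeling of $X=V+C$, where $C$ is a uniform known offset.
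\end{definition}

\subsection{A collision bound for every difference}
We use the following facts from~\cite[Sec.~4]{KasaiDNA}, which builds on~\cite{KasaiMAP}. There is an upper semicontinuous function $\phi:[0,1]^2\to[-\infty,\infty)$ such that, for $u,z$ of weights $aK,bN$,
\begin{gather}
 \Prob(Au+Bz=0)\le(3N+1)^2\,2^{N(\phi(a,b)-3h_2(a)-3h_2(b))},\label{eq:socket}\\
 \phi(a,b)\le2h_2(a)+2h_2(b)+h_2(a)h_2(b).\label{eq:parity}
\end{gather}
The proof of Lemma~4 there shows that $\phi(a,b)<2h_2(b)$ when $a\in\{0,1\}$ and $b\notin\{0,1/2,1\}$. Finally, for some $\delta_0>0$, there is a graph event $\mathcal G_N$ of probability $1-O(1/N)$ on which $A$ is injective and every nonzero word of $\C^0$ has relative weight in $(\delta_0,1-\delta_0)$.

The next lemma follows the expurgation method of~\cite{ShulmanFeder,MillerBurshtein}. Its loss is only polynomial, which is needed when the rate equals the SIR.

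\begin{lemma}[Uniform collision bound]\label{lem:collision}
There are a constant $c_1$ and an event $\mathcal H_N\subseteq\mathcal G_N$ of probability $1-O(1/N)$ such that, for large $N$ and every $z\ne0$,
\[
 \Prob(\mathcal H_N,\ z\in\C^0)\le N^{c_1}2^{K-N}.
\]
\end{lemma}
\begin{proof}
Put $\chi(a,b)=(R-3)h_2(a)-2h_2(b)+\phi(a,b)$. By \cref{eq:socket,eq:parity}, the expected number of extended words of relative weights $(a,b)$ is at most $(3N+1)^22^{N\chi(a,b)}$, and
\begin{equation}\label{eq:chi}
 \chi(a,b)\le h_2(a)\bigl(h_2(b)-(1-R)\bigr).
\end{equation}
The compact set $\mathcal B=\{b\in[\delta_0,1-\delta_0]:h_2(b)\le1-R\}$ excludes $1/2$, so $\chi<0$ on $\{0,1\}\times\mathcal B$. Upper semicontinuity gives $\kappa>0$ with $\chi\le-\kappa$ whenever $b\in\mathcal B$ and $h_2(a)\le\kappa$.

Set $\epsilon_N=6\log N/(\kappa N)$. Suppose $b\in\mathcal B$ and $h_2(b)\le1-R-\epsilon_N$. Then $N\chi\le-6\log N$ for large $N$ and all $a$; when $h_2(a)>\kappa$, this follows from \cref{eq:chi}. Summing over $O(N^2)$ weight pairs shows that such a word exists with probability $O(N^{-2})$. Let $\mathcal H_N$ be $\mathcal G_N$ with this event removed.

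Only words $z$ with $h_2(b)>1-R-\epsilon_N$ remain possible. For these, summing \cref{eq:socket} over $u$ gives the bound $(K+1)(3N+1)^2\max_a2^{N(\chi(a,b)-h_2(b))}$. By \cref{eq:chi}, $\chi-h_2(b)\le-\min\{h_2(b),1-R\}\le-(1-R)+\epsilon_N$. Since $2^{N\epsilon_N}=N^{6/\kappa}$, the claim follows.
\end{proof}

\subsection{Matching bounds for the MAP error}
\begin{lemma}[Fluctuations of the posterior]\label{lem:fluctuations}
For every labeling and every $\epsilon>0$,
\[
 \Prob\{S_\nu>\nu(\bar F+\epsilon)\}=\exp(-\Omega(\nu)),\qquad \|S_\nu-F_\nu\|_4=O(\sqrt\nu).
\]
For the direct labeling with $J_t=6/\ell$, every sequence $x_n=o(\sqrt n)$ satisfies $\Prob\{S_n>n\bar F+x_n\}\to1/2$.
\end{lemma}
The proof is in \cref{app:moments,app:variance}.

\begin{proof}[Proof of \cref{thm:map}]
For every $\gamma>0$, we claim that
\begin{align}
 \Prob(\mathcal H_N,\ \text{error})&\le\Prob\{S_n>N-K-\gamma\}+N^{c_1}2^{-\gamma},\label{eq:upper}\\
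 \Prob(\text{error}\mid\text{graph})&\ge\Prob\{S_n>N-K+\gamma\}-2^{1-\gamma}.\label{eq:lower}
\end{align}
The offset makes $(X,Y)$ independent of the graph. At most $2^{S_n}$ words $x'$ have posterior at least that of $X$. On $\mathcal H_N$, injectivity of $A$ shows that an error requires $X+x'\in\C^0\setminus\{0\}$ for one of them. \Cref{lem:collision} and a union bound give \cref{eq:upper}.

For \cref{eq:lower}, we use the argument of~\cite{VerduHan}. Fix a graph. Its extended code has dimension $d\ge K-1$. Let $\hat x(c,y)$ be the stored word corresponding to the decoder's decision. For any $\sigma$,
\[
 \Prob(\text{correct},\ S_n>\sigma)
 =2^{-d}\sum_{c,y}P(y)P(\hat x\mid y)\,\mathbf1\{P(\hat x\mid y)<2^{-\sigma}\}\le2^{N-d-\sigma}.
\]
Taking $\sigma=N-K+\gamma$ proves \cref{eq:lower}.

Now $N-K=n\bar F+n(J_t-r_\star)$. For (a), take $\gamma=n(J_t-r_\star)/2$ in \cref{eq:upper} and use the exponential tail in \cref{lem:fluctuations}. For (b), take $\gamma=(c_1+1)\log N$ in both bounds, and use the last assertion of that lemma and $\Prob(\mathcal H_N)\to1$. For (c), take $\gamma=n(r_\star-J_t)/2$ in \cref{eq:lower}, and use \cref{eq:bracket} and Chebyshev's inequality.

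For (d), take $N=\ell k\nu$, so that $K=3k\nu$. Store $k\nu$ of the $v$-variables with a uniform offset, shorten $N_1=K-\lceil rn\rceil-1$ others, and puncture the remaining $N-k\nu-N_1$. On $\mathcal H_N$, the dimension is at least $\lceil rn\rceil$. A competing difference vanishes on the shortened variables and is arbitrary on the punctured ones. There are thus at most $2^{S_\nu+N-k\nu-N_1}$ differences to exclude. Given $(X,Y)$, \cref{lem:collision} bounds the probability of $\mathcal H_N$ and an error by
\[
 N^{c_1}2^{S_\nu-k\nu+\lceil rn\rceil+1}\le4N^{c_1}2^{S_\nu-\nu\bar F-n(J_t(\psi)-r)}.
\]
By \cref{lem:fluctuations}, the average error conditional on $\mathcal H_N$ is $\exp(-\Omega(n))$. Some graph in $\mathcal H_N$ and some offset do at least as well. Its error is below $1/2$ for large $n$, so distinct extended words give distinct strands, and its rate is at least $r$.
\end{proof}

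\section{Conclusion}
For any fixed $\ell\ge4$, coupled $(\ell,3,3)$ MN graphs suffice for polynomial-time decoding of a fixed number of IDS reads at every rate below the SIR. A constant-size labeling extends the range to capacity. Bits decoded at earlier stages provide the synchronization, because the boundaries of a block carry much less information than its contents. For the uncoupled ensemble, the average MAP error tends to $0$, $1/2$, or $1$ according as the rate is below, at, or above the SIR.

The results are asymptotic and concern one identified strand with context-independent errors. We do not obtain an efficient decoder for the uncoupled ensemble, an exponential error bound for the multistage decoder, or a running time polynomial in $t$. We also do not analyze a single coupled chain stored in its natural order.

\appendix
\crefalias{section}{appendix}
\section{Tail and moment estimates}\label{app:moments}
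\begin{proof}[Proof of \cref{lem:fluctuations}]
For the tail bound, use $j=\lceil\nu/a\rceil$ segments of $a$ labels, the last possibly shorter. If the constant $a$ is large enough, short reads give $\omega_j\le\epsilon\nu/3$ for large $\nu$. By \cref{eq:split,eq:cut-tail}, $S_\nu\le\sum_iS^{(i)}+2\epsilon\nu/3$ except with probability $\exp(-\Omega(\nu))$. The $S^{(i)}$ are independent and nonnegative. They satisfy $\E2^{S^{(i)}}\le2^{ka}$, and their means sum to at most $\nu\bar F$. Chernoff's bound proves the claim.

Write $\tilde S_\nu=S_\nu-F_\nu$, and split into segments of $a=\lfloor\nu/2\rfloor$ and $b=\lceil\nu/2\rceil$ labels. By \cref{lem:cuts}, $\tilde S_\nu$ differs from a sum of independent copies of $\tilde S_a$ and $\tilde S_b$ by $O(\log\nu)$ in $L^4$. Hence $y_\nu=\|\tilde S_\nu\|_2/\sqrt\nu$ satisfies
\begin{equation}\label{eq:halving}
 y_\nu\le\max\{y_a,y_b\}+O(\log\nu/\sqrt\nu).
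\end{equation}
The error terms are summable along repeated halving, so $y_\nu\le\sigma$ for a constant $\sigma$. Next redefine $y_\nu=\max\{\|\tilde S_\nu\|_4/\sqrt\nu,\,3^{1/4}\sigma\}$, and put $y=\max\{y_a,y_b\}$. The independent sum has fourth moment at most $y^4(a^2+b^2)+6\sigma^4ab\le y^4\nu^2$. Thus \cref{eq:halving} holds again, proving the moment bound.

For the last assertion, \cref{lem:variance} below gives a length $m$ of order $n^{3/4}$ with $\Var S_m\ge cm$. Use $j=\lfloor n/m\rfloor$ segments of this length and one remainder. Then
\[
 \Bigl\|S_n-n\bar F-\sum_{i\le j}(S^{(i)}-F_m)\Bigr\|_2=O(\sqrt m+j\log n)=o(\sqrt n).
\]
The sum has iid terms and variance of order $n$. Its fourth-moment Lyapunov ratio is $O(1/j)$, so its standardized law tends to the standard normal. A shift of size $o(\sqrt n)$ does not change the limiting probability $1/2$.
\end{proof}

\section{A lower bound on the variance}\label{app:variance}
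Here the labeling is direct, and $X_i$ denotes the $i$th nucleotide. Thus $\bar F=2-J_t$.

\begin{lemma}[Nondegeneracy]\label{lem:variance}
If $J_t=6/\ell$ for an integer $\ell\ge4$, there is $c>0$ such that, for every large $a$, some $m\in[a,2a]$ has $\Var S_m\ge cm$.
\end{lemma}
\begin{proof}
Let $\Xi_i$ consist of $X_i$ and the $t$ words it emits. Let $f\ge0$ satisfy $\E f(\Xi_1)=1$ and $\E f(\Xi_1)^2<\infty$. Write $\E_i$ and $H_i$ for expectation and entropy after reweighting by $f(\Xi_i)$, while $S_m$ retains its original definition. The variables $f(\Xi_i)-1$ are orthogonal. Bessel's inequality and the nonnegativity of relative entropy give
\begin{equation}\label{eq:bessel}
 \Var(f)\Var(S_m)\ge\sum_{i\le m}(\E_iS_m-F_m)^2,\qquad \E_iS_m\ge H_i(X\mid Y).
\end{equation}
It suffices to find $f$ for which the gain $H_i(X\mid Y)-F_m$, averaged over $i$, is at least a positive constant. By \cref{eq:bracket}, the increments $F_{m+1}-F_m$ over $a\le m<2a$ have average $\bar F+o(1)$.

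\emph{Case $p_D>0$.} Let $f$ be the normalized indicator that all $t$ emitted words are empty. Then $H_i(X\mid Y)=2+F_{m-1}$. Choose $m$ with $F_m-F_{m-1}\le\bar F+o(1)$. The gain is at least $J_t-o(1)$.

\emph{Case $p_I>0$.} Modify $\Xi_i$ by prepending, in each read, the output of one additional hidden uniform nucleotide. For the single-nucleotide law $W$, we have
\[
 W(z'z\mid x)\ge(p_I/4)^{|z'|}W(z\mid x),\qquad W(z'\mid x')\le(4/p_I)(p_I/4)^{|z'|}.
\]
Summing over the possible prefixes shows that the modified law has a density $f\le\prod_{j\le t}4(|z^{(j)}|+1)/p_I$, which is square integrable. The modified reads come from $m+1$ uniform nucleotides, of which the $i$th is not to be estimated. Therefore $H_i(X\mid Y)=F_{m+1}-H(X_i\mid X_{\ne i},Y)$, with the last entropy taken at length $m+1$. Choose $m$ with $F_{m+1}-F_m\ge\bar F-o(1)$. It remains to prove
\begin{equation}\label{eq:extrinsic}
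 \limsup_{n\to\infty}\frac1n\sum_{i\le n}H(X_i\mid X_{\ne i},Y)<\bar F.
\end{equation}

We first show that $H(X_i\mid Y)\to2$ as $\min\{i,n-i\}\to\infty$. Let $\pi_i$ be the law of the reads of $i$ uniform nucleotides. Reweighting by $i^{-1}\sum_{l\le i}f(\Xi_l)$ changes $\pi_i$ into $\pi_{i+1}$, so $\|\pi_i-\pi_{i+1}\|_1\le\sqrt{\Var(f)/i}$. The pair $(X_i,Y)$ is formed from independent samples of $\pi_{i-1}$, $\Xi_1$, and $\pi_{n-i}$. Hence, for fixed $l$, the posteriors of $X_i$ and $X_{i+l}$ have expected $L^1$ distance $o(1)$. The average of $l$ consecutive posteriors is the conditional expectation of an empirical distribution of $l$ uniform letters. Its expected $L^1$ distance from uniform is at most $2/\sqrt l$. Letting $l$ grow proves the claim.

Let $g_n(\rho)$ be the average over $i$ of the entropy of $X_i$ given $Y$ and a set of other nucleotides, each revealed independently with probability $\rho$. This function is nonincreasing. The chain rule in a random order gives $\int_0^1g_n=F_n/n\le\bar F$. By the claim, there is a fixed length $j$ with $g_j(0)\ge2-J_t/4$. Reveal the boundaries of consecutive segments of length $j$, and retain only the event that no other nucleotide of the same segment is revealed. This gives
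\[
 g_n(\rho)\ge(1-j/n)(1-\rho)^j(2-J_t/4).
\]
For some fixed $\rho_0\in(0,1)$ and all large $n$, it follows that $g_n(\rho_0)\ge\bar F+J_t/2$. Therefore $\bar F\ge\rho_0(\bar F+J_t/2)+(1-\rho_0)g_n(1)$. Thus $g_n(1)\le\bar F-\rho_0J_t/2$, proving \cref{eq:extrinsic}.

\emph{Case $p_I=p_D=0$.} Now $S_m$ is a sum of $m$ independent copies of $S_1$. If $S_1$ were constant, every posterior would be uniform on a set of size $2^{2-J_t}$. Since $J_t$ is rational and lies in $(0,2)$, that size would be two. The output in which all reads equal $\mathrm A$ has positive probability, and its posterior is invariant under permutations of the other three letters. Its support has size one, three, or four. This contradiction gives $\Var S_1>0$.
\end{proof}

\end{document}
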